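# ON THE LIMITS OF GENERIC STRICT COMPLEMENTARITY: BAIRE CATEGORY AND HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pataki and Tunçel showed that almost every gap free conic optimization problem has strictly complementary, nondegenerate solutions. We ask whether this remains true when measure is replaced by Baire category, or $\mathbb R^n$ by Hilbert space. Consider proper cones in $\mathbb R^n$ and $m$ independent linear equations, $1\le m\le n-1$. Uniqueness and nondegeneracy always hold outside a meager set of instances. Strict complementarity does so for every cone if and only if $\max\{m,n-m\}\le2$. For each remaining pair $(n,m)$ we construct a cone whose strictly complementary instances are meager, for every choice of the constraint subspace. Such a cone and its dual cannot both be facially exposed, and no cone behaves in this way for all $m$ at once. In Hilbert space we give a cone and a subspace whose strictly complementary instances are both meager and null for every nondegenerate Gaussian measure.

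**Keywords:** Convex optimization, strict complementarity, Baire category, Gaussian null sets

**AMS Subject Classification:** 90C25, 90C48, 52A20, 54E52

## 1 Introduction

Error bounds and local convergence rates in conic optimization are often proved under strict complementarity (see [6, 14] for recent examples). The usual defence of this hypothesis is that it holds generically. Alizadeh, Haeberly and Overton [1] showed this for semidefinite programming. Pataki and Tunçel [17] showed that, for general cones, strict complementarity and nondegeneracy fail only on a set of measure zero. They first assume facial exposedness and then remark that their argument, based on Larman's theorem [13], does not need it. Further results of this kind are due to Drusvyatskiy and Lewis [7] and to Dür, Jargalsaikhan and Still [8].

We ask how much of this depends on reading "generic" as "almost everywhere in $\mathbb R^n$." Call a property *typical* if it fails only on a meager set. For semi-algebraic problems the two readings agree (see [4]). For general proper cones in $\mathbb R^n$, with $1\le m\le n-1$ equations, we prove the following.

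- Uniqueness and nondegeneracy are always typical. Strict complementarity is typical if the cone and its dual are facially exposed (Proposition 4.1 and Corollary 4.1).
- Strict complementarity is typical for all cones exactly when $\max\{m,n-m\}\le2$. Otherwise there is a cone for which its *failure* is typical, for every constraint subspace of codimension $m$ (Theorem 4.2).
- For every cone, the typical complementary *pair* is strictly complementary. The breakdown thus occurs in passing from solutions to data. Moreover, failure cannot be typical for all subspaces at once (Theorem 4.3).

In Hilbert space the measure statement fails too. For an explicit cone and subspace, almost every optimal solution lies on an edge of a two-dimensional optimal face (Theorem 4.4).

The closest earlier work concerns the boundary of a single convex body, which corresponds to $m=n-1$. Klee and Martin [12], whose conjecture Larman settled, studied its faces in terms of both measure and category. Corson [5] built a body in $\mathbb R^3$ whose exposed points are meager among its extreme points. Our smallest example, with $n=4$, shows a phenomenon of Corson's kind, and we do not claim that phenomenon as new. Zamfirescu [18] proved a related result on endpoints of geodesics. In Hilbert space, Matoušek and Matoušková [15] showed that another almost-everywhere property of convex functions, Fréchet differentiability, may hold only on a Gaussian null set.

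## 2 Notation, Definitions and Basic Results

Let $K\subset\mathbb R^n$ be a *proper* cone, that is, closed, convex, pointed and solid. Let $K^*$ be its dual, and let $L$ be a subspace of codimension $m$, where $1\le m\le n-1$. As in [17], the problems are

$$(P)\quad \inf\{\langle c,x\rangle: x\in (L+b)\cap K\},\qquad (D)\quad \inf\{\langle s,b\rangle: s\in (L^\perp+c)\cap K^*\}.$$

Nothing is lost by taking $(b,c)\in L^\perp\times L$, and we call such a point an *instance*. Put

$$\bar C:=\{(x,s)\in K\times K^*:\langle x,s\rangle=0\},\qquad \pi_L(x,s):=(\mathrm{pr}_{L^\perp}x,\ \mathrm{pr}_L s),$$

where pr denotes orthogonal projection. A *solution* of an instance is a preimage of it in $\bar C$. The *gap free* instances form the set $\bar{\mathcal D}(L):=\pi_L(\bar C)$. The strictly feasible ones form the open convex set $\Omega(L):=\pi_L(\operatorname{int}K\times\operatorname{int}K^*)$. By conic duality,

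$$\Omega(L)\subseteq\bar{\mathcal D}(L)\subseteq\operatorname{cl}\Omega(L).$$

For $(x,s)\in\bar C$, write $F(s):=K\cap s^\perp$ and $G(x):=K^*\cap x^\perp$.

**Definition 2.1** *Let*

$$C_P:=\{(x,s)\in\bar C: x\in\operatorname{ri}F(s)\},\qquad C_D:=\{(x,s)\in\bar C:s\in\operatorname{ri}G(x)\}.$$

*Pairs in $C_P$, in $C_D$ and in $C:=C_P\cap C_D$ are called primal strictly complementary, dual strictly complementary and strictly complementary, respectively. The images of these sets under $\pi_L$ are $\mathcal D_P(L)$, $\mathcal D_D(L)$ and $\mathcal D(L)$.*

Membership in $C$ is the definition of [17], where faces are taken to be exposed. If arbitrary faces are allowed there, one obtains $C_D$. We treat the two halves separately, so both readings are covered. The halves are interchanged by replacing $(K,L)$ with $(K^*,L^\perp)$. We shall use the following test, valid for a point $x$ of a convex cone $F\subseteq\mathbb R^n$:

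$$x\in\operatorname{ri}F\iff\text{for each }y\in F\text{ there is }\varepsilon>0\text{ with }x-\varepsilon y\in F.\tag{1}$$

**Definition 2.2** *A pair $(x,s)\in\bar C$ is nondegenerate if $L\cap\operatorname{lin}F(s)=\{0\}$ and $L^\perp\cap\operatorname{lin}G(x)=\{0\}$. It is regular if, in addition, $F(s)\perp G(x)$. A gap free instance is regular if all its solutions are.*

**Lemma 2.1**

1. *If $(x,s)$ and $(\tilde x,\tilde s)$ solve the same instance, then $\langle x,\tilde s\rangle=\langle\tilde x,s\rangle=0$.*
2. *A nondegenerate pair $(x,s)$ is the only solution of $d=\pi_L(x,s)$. Moreover, $\pi_L$ maps each neighbourhood of $(x,s)$ in $\bar C$ onto a neighbourhood of $d$.*

**Proof.** For 1, expand $\langle x-\tilde x,s-\tilde s\rangle=0$. It follows that $x-\tilde x\in L\cap\operatorname{lin}F(s)$ and $s-\tilde s\in L^\perp\cap\operatorname{lin}G(x)$, which gives the uniqueness in 2.

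If $x+L$ missed $\operatorname{int}K$, separation would give a nonzero vector in $L^\perp\cap G(x)$. This and the dual argument show that $d=\pi_L(\hat x,\hat s)$ for some interior points $\hat x,\hat s$. Let $d_i\to d$. For large $i$, write $d_i=\pi_L(\hat x_i,\hat s_i)$ with interior points $(\hat x_i,\hat s_i)\to(\hat x,\hat s)$, and let $(x_i,s_i)$ solve $d_i$. Then

$$\langle x_i,\hat s_i\rangle+\langle\hat x_i,s_i\rangle=\langle\hat x_i,\hat s_i\rangle.$$

So $(x_i,s_i)$ is bounded, and by uniqueness it converges to $(x,s)$. □

Let $\Pi$ be the metric projection onto $K$. By Moreau's theorem [16], the map $z\mapsto(\Pi z,\Pi z-z)$ is a Lipschitz homeomorphism of $\mathbb R^n$ onto $\bar C$, with inverse $(x,s)\mapsto x-s$.

## 3 Baire category and Gaussian null sets

A set is *meager* if it is a countable union of nowhere dense sets. For fixed $K$ and $L$, a property is *typical* if the gap free instances lacking it form a meager set. We use three standard facts (see [11]).

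- A $\sigma$-compact subset of $\mathbb R^n$ is meager if and only if its interior is empty. In particular, it is meager if it has measure zero.
- The preimage of a meager set under a surjective linear map between Euclidean spaces is meager.
- (Kuratowski–Ulam) A Borel or analytic subset of a product of two Polish spaces is meager if all its sections in one direction are meager.

A Borel subset of a separable Hilbert space is *Gaussian null* if it is null for every nondegenerate Gaussian measure (see [2, Chapter 6]).

**Lemma 3.1** *Let $N$ be a countable union of closed subsets of a separable Hilbert space. Suppose that every dense linear subspace contains a vector $v\neq0$ such that $N$ meets each line parallel to $v$ in a set of length zero. Then $N$ is meager and Gaussian null.*

**Proof.** The closed sets have empty interior, so $N$ is meager. A nondegenerate Gaussian measure $\mu$ has a dense Cameron–Martin space. Choose $v$ in that space. Fubini's theorem gives $\int\mu(N+\tau v)\,d\tau=0$, so $\mu(N+\tau v)=0$ for some $\tau$. The Cameron–Martin theorem then gives $\mu(N)=0$. □

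## 4 Main Results

We begin with the properties that are typical for all cones.

**Proposition 4.1** *For every $K$ and $L$, the gap free instances that are not regular form a $\sigma$-compact set of measure zero. Hence regularity, nondegeneracy and uniqueness are typical.*

**Proof.** Failure of regularity is witnessed by $y,\tilde y\in F(s)$ with $y-\tilde y\in L\setminus\{0\}$, by two such vectors for $G(x)$ and $L^\perp$, or by $y\in F(s)$ and $v\in G(x)$ with $\langle y,v\rangle>0$. In each case the pairs together with their witnesses form a $\sigma$-compact set. So the set of instances in question is $\sigma$-compact.

The map $\phi(z):=\pi_L(\Pi z,\Pi z-z)$ is Lipschitz between spaces of dimension $n$. Let $Z$ be the set where $\Pi$ is not differentiable or $D\phi$ is singular. By Rademacher's theorem and the area formula, $\phi(Z)$ has measure zero. It remains to show that $(x,s)\in\bar C$ is regular whenever $z=x-s\notin Z$.

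For $y\in F(s)$, $v\in G(x)$ and $\tau\ge0$, we have $\Pi(z+\tau y)=x+\tau y$ and $\Pi(z-\tau v)=x$. Thus $D\Pi(z)$ is the identity on $\operatorname{lin}F(s)$ and zero on $\operatorname{lin}G(x)$. Since $\|D\Pi(z)\|\le1$, we get $\|y\|\le\|y+\tau v\|$ for all real $\tau$, so $y\perp v$. Finally, $D\phi(z)$ annihilates $L\cap\operatorname{lin}F(s)$ and $L^\perp\cap\operatorname{lin}G(x)$, so both are $\{0\}$. □

**Corollary 4.1** *If $K$ is facially exposed, primal strict complementarity is typical for every $L$. If $K^*$ is facially exposed as well, strict complementarity is typical.*

**Proof.** For a regular pair, $F(s)=K\cap G(x)^\perp$, because $s\in G(x)$. This is the smallest exposed face containing $x$. If all faces are exposed, it is the smallest face containing $x$, so $x$ lies in its relative interior. The dual argument is the same. □

Facial exposedness of $K$ does not imply that of $K^*$, as the cone over a lens bounded by two circular arcs shows. With few equations, no assumption on the cone is needed.

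**Proposition 4.2** *If $m\le2$, primal strict complementarity is typical for every $K$ and $L$.*

**Proof.** Let $N$ be the set of regular instances with $b\ne0$ whose solution is not in $C_P$. Regularity gives $\dim F(s)\le m$. So a regular instance with $b\neq 0$ lies in $N$ exactly when $F(s)$ contains two independent vectors and $x$ is not a sum of two independent vectors of $K$. The existence of such vectors is, in each case, a $\sigma$-compact condition. Hence $N$ is Borel, and it is empty unless $m=2$.

Fix $c$. If $(b,c)\in N$, then $b$ lies on the boundary of a two-dimensional cone $\mathrm{pr}_{L^\perp}F(s)$ with $s$ dual feasible. For distinct dual feasible $s,\tilde s$, the vector $\tilde s-s\in L^\perp$ separates $\mathrm{pr}_{L^\perp}F(s)$ from $\mathrm{pr}_{L^\perp}F(\tilde s)$. So only countably many of these cones are two-dimensional. Each section of $N$ therefore lies in countably many lines, and the Kuratowski–Ulam theorem applies. □

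We turn to the counterexamples. On the circle $\mathbb R/2\pi\mathbb Z$, let

$$h(\theta):=\sum_{j\ge1}8^{-j}\sin(4^j\theta).$$

This function is $C^1$. Its derivative $\sum 2^{-j}\cos(4^j\theta)$ is nowhere differentiable, by Hardy [10]. For $r\ge1$ and $n=2r+2$, put

$$\gamma(\theta):=(1,\cos\theta,\sin\theta,\dots,\cos r\theta,\sin r\theta,h(\theta)),\qquad x(\theta):=\langle x,\gamma(\theta)\rangle,$$

$$M_r:=\{x\in\mathbb R^n: x(\theta)\ge0\ \text{for all }\theta\}.$$

The cone $M_r$ is proper, and $M_r^*$ is the conic hull of the curve $\gamma$.

**Theorem 4.1** *For $K=M_r$ and every $L$ with $1\le\dim L\le r$, the set $\mathcal D_P(L)$ is meager.*

**Proof.** It suffices to consider regular instances with $c\ne0$. Let $(x,s)\in C_P$ solve one. The face $G(x)$ is generated by the $\gamma(\theta)$ with $x(\theta)=0$, and $\dim G(x)\le\dim L\le r$. By Carathéodory's theorem there are $1\le j\le r$, distinct points $\theta_1,\dots,\theta_j$ and weights $\lambda_i>0$ with

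$$s=\sum_{i=1}^j\lambda_i\gamma(\theta_i),\qquad x(\theta_i)=x'(\theta_i)=0\quad(1\le i\le j).\tag{2}$$

The trigonometric polynomial $\prod_i(1-\cos(\theta-\theta_i))$ belongs to $F(s)$. By (1), for some $\varepsilon>0$,

$$x(\theta)\ge\varepsilon\prod_{i=1}^j(1-\cos(\theta-\theta_i))\quad\text{for all }\theta.\tag{3}$$

By trigonometric Hermite interpolation, the $2j$ linear conditions on $x$ in (2) are independent, even on the subspace $x_n=0$.

The triples $((\theta_i),(\lambda_i),x)$ satisfying (2) with $x_n=0$ thus form a smooth manifold of dimension $n-1$. The instance $\pi_L(x,s)$ is a $C^1$ function of the triple. These triples therefore give a $\sigma$-compact null set of instances.

The other triples lie in countably many compact sets $Q$. Each $Q$ is specified by $j$, a rational $\varepsilon>0$, a sign $\sigma$, and disjoint closed arcs $I_1,\dots,I_j$ with rational endpoints. It consists of all triples satisfying (2), (3) and

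$$\theta_i\in I_i,\qquad\varepsilon\le\lambda_i\le1/\varepsilon,\qquad\|x\|\le1/\varepsilon,\qquad\sigma x_n\ge\varepsilon.$$

Let $A$ be the compact set of instances arising from $Q$. We show that $A$ contains no ball.

Suppose two triples in $Q$ give the same instance. By Lemma 2.1, the function $x$ of the first vanishes at the points $\tilde\theta_i$ of the second. By (3), $\tilde\theta_i=\theta_i$. Hence $\theta_i$ is a function on $A$, and it is continuous because its graph is compact.

If $A$ contains a ball, the values of $\theta_i$ on that ball form an arc $I$. Let $\theta\in I$. The corresponding $x$ is nonnegative, with $x(\theta)=x'(\theta)=0$, and its trigonometric part has uniformly bounded second derivative. So there is a constant $\kappa$, depending only on $Q$, such that

$$\sigma\big(h(\theta+u)-h(\theta)-h'(\theta)u\big)\ge-\kappa u^2\qquad(\theta\in I,\ u\in\mathbb R).$$

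Thus $\sigma h(\theta)+\kappa\theta^2$ is convex on $I$. If $I$ were not a point, $h'$ would be differentiable almost everywhere on it. Therefore all the $\theta_i$ are constant on the ball. By (2), the ball then lies in a linear space of dimension at most $(n-2j)+j<n$, a contradiction. □

To reach all pairs $(n,m)$ with $m\ge3$, we assemble a cone from small copies of $M:=M_1\subset\mathbb R^4$. Let $n\ge5$ and $3\le m\le n-1$. Write

$$\mathbb R^n=\mathbb R^4\oplus U\oplus W,\qquad U=\mathbb R^{m-3},\quad W=\mathbb R^{n-m-1}.$$

With $U_+,W_+$ the nonnegative orthants, put

$$X:=M\oplus U_+\oplus\{0\},\qquad S:=M^*\oplus\{0\}\oplus W_+.$$

A *block* is a pair $(TX,T^{-\top}S)$ with $T$ invertible. Its *contact set* $E$ consists of the orthogonal pairs in $TX\times T^{-\top}S$. The block is *transversal* to a subspace $L$ of codimension $m$ if

$$L\cap TU=\{0\}\quad\text{and}\quad L^\perp\cap T^{-\top}W=\{0\}.$$

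For fixed $L$, this holds for a dense set of $T$. For fixed $T$, it fails exactly where one of two Gram determinants vanishes, hence on a real algebraic subset of the Grassmannian.

**Lemma 4.1** *Let $K$ be a proper cone with $TX\subseteq K$ and $T^{-\top}S\subseteq K^*$, and let $L$ have codimension $m$. Then $\pi_L(E\cap C_P)$ is meager. If the block is transversal to $L$, then $\pi_L(E)$ has nonempty interior.*

**Proof.** Replacing $(K,L)$ by $(T^{-1}K,T^{-1}L)$ changes the instances by a linear isomorphism, so we assume $T=I$. Note that $E\subseteq W^\perp\times U^\perp$. If transversality fails, $\pi_L(W^\perp\times U^\perp)$ is a proper subspace, and we are done.

Otherwise $\pi_L$ maps $W^\perp\times U^\perp$ onto the space of instances. The kernel of this restriction is $(L\cap W^\perp)\times(L^\perp\cap U^\perp)$, whose factors have dimensions 1 and 3. Let $x^\circ$ denote the $\mathbb R^4$-component of $x$. The map $x\mapsto x^\circ$ is injective on both factors, and $\langle x,s\rangle=\langle x^\circ,s^\circ\rangle$ on $W^\perp\times U^\perp$. So the factors are mapped onto a line $L_0\subset\mathbb R^4$ and its orthogonal complement. Consequently

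$$\Psi(\pi_L(x,s)):=\pi_{L_0}(x^\circ,s^\circ)\qquad(x\in W^\perp,\ s\in U^\perp)$$

defines a surjective linear map with kernel $\pi_L(U\times W)$.

Let $(x,s)\in E\cap C_P$ and $y\in M\cap(s^\circ)^\perp$. Then $y\in F(s)$, so $x-\varepsilon y\in K$ for some $\varepsilon>0$. Pairing with $M^*\subseteq K^*$ gives $x^\circ-\varepsilon y\in M$. By (1), the pair $(x^\circ,s^\circ)$ is primal strictly complementary for $M$. By Theorem 4.1, $\Psi$ maps $\pi_L(E\cap C_P)$ into a meager set. This proves the first claim.

Countably many translates of $E$ cover $E+(U\times W)$. The image of the latter set under $\pi_L$ is the preimage under $\Psi$ of the gap free instances of $(M,L_0)$, so it has interior points. Thus the $\sigma$-compact set $\pi_L(E)$ is not meager, and has interior points too. □

**Lemma 4.2** *Let $O,O'\subseteq\mathbb R^n\setminus\{0\}$ be open cones containing orthogonal vectors $\hat x$ and $\hat s$, respectively. For every $L$ of codimension $m$ there is a block, transversal to $L$, with $TX\setminus\{0\}\subseteq O$ and $T^{-\top}S\setminus\{0\}\subseteq O'$.*

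**Proof.** We have $X^*=M^*\oplus U_+\oplus W$ and $S^*=M\oplus U\oplus W_+$. Choose $a\in\operatorname{int}X^*$ and $a'\in\operatorname{int}S^*$. Since $U\oplus W\ne\{0\}$, we can make $a\perp a'$ by adjusting the $W$-component of $a$ or the $U$-component of $a'$. Normalize both vectors.

Let $T_\nu$ multiply $a$ by $\nu$, multiply $a'$ by $1/\nu$, and fix $\{a,a'\}^\perp$. As $\nu\to\infty$,

$$\nu^{-1}T_\nu x\to\langle a,x\rangle a,\qquad\nu^{-1}T_\nu^{-\top}s\to\langle a',s\rangle a',$$

uniformly on unit vectors. So the directions in $T_\nu X$ and $T_\nu^{-\top}S$ converge uniformly to $a$ and $a'$. Compose $T_\nu$ with an orthogonal map taking $a,a'$ to the directions of $\hat x,\hat s$. The inclusions then hold for large $\nu$. They persist under small perturbations of $T$, so we can also achieve transversality. □

**Proposition 4.3** *Let $n\ge5$ and $3\le m\le n-1$. Let $X_0,S_0\subset\mathbb R^n$ be proper cones with $X_0\setminus\{0\}\subseteq\operatorname{int}S_0^*$. There is a proper cone $K$, with $X_0\subseteq K\subseteq S_0^*$, such that $\mathcal D_P(L)$ is meager for every $L$ of codimension $m$.*

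**Proof.** *Construction.* Take the open cones generated by a countable base of the unit sphere. List all pairs of them as $(O_i,O_i')$, $i\ge1$, with each pair occurring infinitely often. Suppose $(X_l,S_l)$ is defined for $l<i$. Consider the open convex cones

$$A_i:=\{x:\langle x,s\rangle>0\text{ for all }s\in S_l\setminus\{0\},\ l<i\},$$

$$A_i':=\{s:\langle x,s\rangle>0\text{ for all }x\in X_l\setminus\{0\},\ l<i\}.$$

Call an orthogonal pair in $A_i\times A_i'$ *free at stage $i$*. If $O_i\times O_i'$ contains no free pair, set $X_i=S_i=\{0\}$. Otherwise, choose a block $(X_i,S_i)$ by applying Lemma 4.2 to $O_i\cap A_i$ and $O_i'\cap A_i'$. If some $L$ is transversal to none of the earlier blocks chosen for this same pair of open cones, make the new block transversal to one such $L$.

By construction $X_i\subseteq S_i^*$, and

$$\langle x,s\rangle>0\quad\text{for all nonzero }x\in X_i,\ s\in S_l\text{ with }i\ne l.\tag{4}$$

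Let $K$ be the closed convex cone generated by all the $X_i$. Then $S_i\subseteq K^*$ for all $i$. In particular $X_0\subseteq K\subseteq S_0^*$, so $K$ is proper. Let $E_i$ be the set of orthogonal pairs in $X_i\times S_i$.

*Claim. If $(x,s)\in\bar C$ has $x\ne0$ and $s\ne0$, and lies in no $E_l$, then at every stage it is a limit of free pairs.*

Fix $i$, and put $\mathbf X=\sum_{l<i}X_l$ and $\mathbf S=\sum_{l<i}S_l$. These cones are closed, being finite sums of closed subcones of a proper cone. Since $A_i\supseteq\operatorname{int}K$ and $A_i'\supseteq\operatorname{int}K^*$, we have

$$\operatorname{cl}(A_i\times A_i')=\mathbf S^*\times\mathbf X^*\ni(x,s).$$

If both $x\in\mathbf X$ and $s\in\mathbf S$, then expanding $\langle x,s\rangle=0$ and using (4) puts $(x,s)$ in some $E_l$. So one of these fails; say $s\notin\mathbf S$, the other case being symmetric. Choose $y\in\mathbf S^*$ with $\langle y,s\rangle<0$, and $\tilde y\in\operatorname{int}K$. For $\varepsilon>0$, the pairs $(x+\varepsilon y,s)$ and $(x+\varepsilon\tilde y,s)$ lie in $\operatorname{cl}(A_i\times A_i')$ and have inner products of opposite signs. Hence the inner product takes both signs on the intersection of $A_i\times A_i'$ with any open ball about $(x,s)$. This intersection is convex, so it contains a free pair. The claim follows.

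For such $(x,s)$, each listed pair with $(x,s)\in O\times O'$ receives a block every time it occurs. The subspaces transversal to none of the blocks received so far form an algebraic set, which shrinks strictly at each occurrence until it is empty. By Hilbert's basis theorem, it does become empty. Thus every $L$ is transversal to some block chosen for $(O,O')$.

*Conclusion.* Fix $L$, and let $\mathcal G:=\bigcup_i\operatorname{int}\pi_L(E_i)$. Suppose that $\mathcal O:=\Omega(L)\setminus\operatorname{cl}\mathcal G$ is nonempty. Each $\pi_L(E_i)\cap\mathcal O$ is $\sigma$-compact with empty interior. So some $(b,c)\in\mathcal O$, with $b\ne0$ and $c\ne0$, lies in no $\pi_L(E_i)$. The claim applies to a solution $(x,s)$ of this instance.

The set $\mathcal O$ is open and invariant under separate positive scalings of $b$ and $c$. Hence some listed pair satisfies $(x,s)\in O\times O'\subseteq\pi_L^{-1}(\mathcal O)$. Take a block $(X_i,S_i)$ chosen for this pair and transversal to $L$. By Lemma 4.1, $\pi_L(E_i)$ has an interior point, which we may take with both components nonzero. That point lies in $\mathcal O\cap\mathcal G$, a contradiction.

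Therefore $\bar{\mathcal D}(L)\setminus\mathcal G$ is nowhere dense. A regular instance in $\mathcal G\cap\mathcal D_P(L)$ has a unique solution, so it belongs to $\pi_L(E_i\cap C_P)$ for some block. Proposition 4.1 and Lemma 4.1 finish the proof. □

Theorem 4.1 with $r=1$ covers the remaining case $(n,m)=(4,3)$. Combining it with Propositions 4.1–4.3 and primal-dual symmetry gives the classification.

**Theorem 4.2** *Let $1\le m\le n-1$.*

1. *If $m\le2$, primal strict complementarity is typical for every proper cone in $\mathbb R^n$ and every $L$ of codimension $m$. If $m\ge3$, there is a proper cone for which $\mathcal D_P(L)$ is meager for every such $L$.*
2. *The same holds for dual strict complementarity and $\mathcal D_D(L)$, according as $n-m\le2$ or $n-m\ge3$.*

*In particular, strict complementarity is typical for all proper cones if and only if $\max\{m,n-m\}\le2$.*

The proof in [17] first shows that almost every complementary pair is strictly complementary, and then transfers this to the data. The first step does have a category version.

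**Theorem 4.3** *For every proper cone $K\subset\mathbb R^n$, $n\ge2$, the set $\bar C\setminus C$ is meager in $\bar C$. Moreover, $\mathcal D(L)$ is nonmeager for at least one coordinate subspace $L\neq\{0\},\mathbb R^n$.*

**Proof.** Identify $\bar C$ with $\mathbb R^n$ by Moreau's theorem, and write $F_z:=F(\Pi z-z)$. The map $z\mapsto F_z$ has a closed graph. We use the standard argument for generic continuity of such maps (Fort [9]). For each closed ball $B$ with rational centre and radius, the set $\{z:F_z\cap B\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Let $z=x-s$ avoid all these boundaries.

Choose such a ball with $\emptyset\ne F_z\cap B\subseteq\operatorname{ri}F_z$. Then $F_{\tilde z}\cap B\neq\emptyset$ for all $\tilde z$ in some closed ball $B'$ about $z$. For small $\tau>0$, the map

$$\tilde z\mapsto z-\tau(F_{\tilde z}\cap B)$$

sends $B'$ to nonempty compact convex subsets of $B'$ and has a closed graph. Kakutani's theorem gives $\tilde z=\tilde x-\tilde s$ and $y\in F(\tilde s)\cap B$ with $z=(\tilde x+\tau y)-\tilde s$. This is the Moreau decomposition of $z$. Hence $\tilde s=s$, so $y\in\operatorname{ri}F(s)$ and $x=\tilde x+\tau y\in\operatorname{ri}F(s)$. With the dual argument, this proves the first assertion.

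The pairs with $x\neq0$ and $s\ne0$ form a nonempty open subset of $\bar C$. For such a pair in $C$, choose a coordinate subspace $L^\perp$ complementary to $\operatorname{lin}G(x)$. Then $L\neq\{0\},\mathbb R^n$, and $L$ is complementary to $G(x)^\perp\supseteq F(s)$. So the pair is nondegenerate for $L$. There are finitely many coordinate subspaces. For one of them, therefore, the nondegenerate pairs in $C$ form a nonmeager set.

Suppose that $\mathcal D(L)$ were covered by countably many closed nowhere dense sets $N_i$. The closed sets $\bar C\cap\pi_L^{-1}(N_i)$ have nowhere dense boundaries in $\bar C$, so some nondegenerate pair is interior to one of them. By Lemma 2.1, that $N_i$ has an interior point, a contradiction. □

Finally, we pass to Hilbert space, where instances and solutions are defined as before. The optimal faces in our example are two-dimensional, so the choice among infinite-dimensional notions of relative interior plays no role.

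**Theorem 4.4** *An infinite-dimensional separable Hilbert space contains a line $L$ and a closed convex cone $K$, with $K$ and $K^*$ both solid, for which the following holds. The gap free instances have nonempty interior. Outside a meager Gaussian null set, each of them has a unique solution $(x,s)$, the face $F(s)$ is two-dimensional, and $x$ lies on its relative boundary.*

**Proof.** *A convex function.* For $j\geq1$, let $\rho_j:=4^{-j}$ and $\delta_j(y):=\operatorname{dist}(y,\rho_j\mathbb Z)$. Let $\psi(y):=\sqrt{1+(|y|-1)_+^2}-1$. For $\tau\ge0$ and $y\in\mathbb R$, define

$$g_j(\tau,y):=\psi(y)+\max_{|p|\le1}\Big\{py-\frac{p^2}2-\frac\tau2\delta_j(p)^2\Big\}.$$

This function is convex, 2-Lipschitz in $y$ and $(\rho_j^2/8)$-Lipschitz in $\tau$, and $0\le g_j\le y^2$. For $|y|\ge1$ it equals $|y|-\frac12+\psi(y)$, which is strictly convex in $y$ on each half-line. For $|y|\le1$, with $k$ a point of $\rho_j\mathbb Z$ nearest to $y$, completing the square gives

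$$g_j(\tau,y)=\frac{y^2}2-\frac{\tau\,\delta_j(y)^2}{2(1+\tau)}=ky-\frac{k^2}2+\frac{(y-k)^2}{2(1+\tau)}.\tag{5}$$

For fixed $k$, the last expression is affine exactly along the lines through $(-1,k)$.

For $\xi=(t,w,z)\in\mathbb R^2\oplus\ell_2$, put

$$y_j:=z_j+2^{-j}w^2,\qquad f(\xi):=|t|+3w^2+\sum_{j\ge1}g_j(|t|,y_j).$$

The function $\frac\tau2+2\omega+\sum g_j(\tau,z_j+2^{-j}\omega)$ is convex, and nondecreasing in $\tau$ and $\omega$. Hence $f-\frac12|t|-w^2$ is convex, and so is $f$. Being bounded on bounded sets, $f$ is continuous. Taking $p=y_j/\|y\|$ in the $j$th maximum (or $p=0$ if $y=0$) gives $f(\xi)\ge\frac12\|\xi\|-1$.

*The exceptional set.* Let $N$ be the union of the closed sets $\{t=0\}$, $\{y_j\in\frac12\rho_j\mathbb Z\}$ for $j\ge1$, and

$$N_J:=\{\xi:\delta_j(y_j)\le(1-1/J)\rho_j/2\text{ for all }j\ge J\},\qquad J\ge1.$$

We show that $N$ has length zero on every line along which neither $t$ nor $w$ is constant. This is the purpose of the term $2^{-j}w^2$; the idea of using a nonlinear map to alter Gaussian nullity goes back to Bogachev [3].

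The first two kinds of sets meet such a line in countably many points. Along the line, $y_j/\rho_j$ is a quadratic polynomial whose leading coefficient tends to infinity with $j$. By van der Corput's estimate, $\int_I\exp(2\pi i\ell y_j/\rho_j)\to0$ for every bounded interval $I$ and integer $\ell\ne0$. By Weyl's criterion, the proportion of $I$ on which $\delta_j(y_j)\le(1-1/J)\rho_j/2$ tends to $1-1/J$. So $N_J$ has no density point on the line, and its length is zero.

*The contact sets of $f$.* Let $\xi\notin N$; by symmetry, assume $t>0$. Each $g_j$ is differentiable at $(t,y_j)$, and the local Lipschitz constants of the terms in $t$ and $w$ are summable. So all coordinate partial derivatives of $f$ exist at $\xi$, and $f$ has a unique subgradient there. The set where $f$ agrees with its tangent at $\xi$ is the union of the segments from $\xi$ on which $f$ is affine.

On such a segment $w$ is constant and $t\ge0$, because $f-\frac12|t|-w^2$ is convex. Each term $g_j$ is then convex along the segment, hence affine. So its direction is a multiple of $(1,0,u)$, where

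$$u_j=\frac{y_j-k_j}{1+t}\ \text{ if }|y_j|<1,\qquad u_j=0\ \text{ if }|y_j|>1,$$

and $k_j\in\rho_j\mathbb Z$ is nearest to $y_j$. As $t$ decreases to 0 along this line, each $y_j$ stays fixed or moves towards $k_j$. So $f$ is affine on that part of the line.

Suppose $f$ were also affine up to some $\tilde t>t$. For large $j$, the $j$th coordinate stays in $(-1,1)$ along the segment. Formula (5) then forces $k_j$ to remain a nearest lattice point, that is, $(1+\tilde t)|u_j|\le\rho_j/2$. Thus

$$\delta_j(y_j)\le\frac{1+t}{1+\tilde t}\cdot\frac{\rho_j}2\quad\text{for all large }j,$$

so $\xi$ lies in some $N_J$, a contradiction. Hence $f$ agrees with its tangent at $\xi$ exactly on a nontrivial compact segment, and $\xi$ is an endpoint of it.

*The cone.* Put

$$K:=\operatorname{cl}\{(\beta,\alpha,\xi):\alpha>0,\ \beta\ge\alpha f(\xi/\alpha)\},\qquad L:=\mathbb R(1,0,0).$$

The cone $K$ is solid because $f$ is continuous. On $K$ we have $\alpha,\beta\ge0$ and $\|\xi\|\le2(\alpha+\beta)$, so $(1,1,0)\in\operatorname{int}K^*$.

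Write $b=(0,\alpha,\xi)$ and $c=(\kappa,0,0)$. A gap free instance has $\alpha,\kappa\ge0$. Every instance with $\alpha,\kappa>0$ is gap free. Its solutions are

$$x=(\alpha f(\xi/\alpha),\alpha,\xi),\qquad s=\kappa(1,f^*(q),-q),\quad q\in\partial f(\xi/\alpha),$$

where $f^*$ is the convex conjugate. If $\xi/\alpha\notin N$, the solution is unique, $F(s)$ is the cone over the graph of $f$ on the segment just found, and $x$ spans one of its two extreme rays.

The excluded instances lie in $\{\alpha=0\}$, in $\{\kappa=0\}$, or in $\{\alpha>0,\ \xi/\alpha\in N\}$. Lemma 3.1 applies to the two hyperplanes. It applies to the third set because every dense subspace contains a vector whose $(\alpha,t,w)$-coordinates are $(0,1,1)$. □

**Remark 4.1** *Drusvyatskiy and Lewis [7] deduced from Larman's theorem that the relative boundaries of the subdifferentials of a convex function on $\mathbb R^n$ cover only a null set. For the function $f^*$ above, they cover all of Hilbert space except a meager Gaussian null set.*

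**Remark 4.2** *Theorem 4.2 also holds when $L$ is part of the data and ranges over the subspaces of codimension $m$. Indeed, $C_P$ is the set where $\dim F(s)$ equals the dimension of the smallest face containing $x$. Both dimensions have $\sigma$-compact superlevel sets, so $C_P$ is Borel, and likewise $C_D$. The corresponding sets of data are analytic, and the Kuratowski–Ulam theorem applies in local coordinates.*

**Remark 4.3** *We leave two questions open. Does facial exposedness of $K$ alone make strict complementarity typical? For which sets of values of $m$ can a single cone have $\mathcal D(L)$ meager for all $L$ of codimension $m$? For $n=2r+2$, Theorem 4.1 attains $r$ of the $2r+1$ values, and Theorem 4.3 rules out attaining them all.*
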